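\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Diag}{Diag}

\title{Some Convex Signomials Have No Small Conic Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signomial may be convex in its own variables, in logarithmic coordinates, or
in the log-log sense. Zheng, Sakos and Varvitsiotis proved that each property is
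strongly NP-hard to recognize. We show that an unconditional obstacle to
disciplined modeling remains when convexity is known. For every constant
$\kappa>1$ there exist signomials in $n$ variables, with polynomially many terms
and globally convex in all three senses, such that approximating them within a
factor $\kappa$ on a box requires conic formulations of size
$\exp(\Omega(n^{1/3}))$. This holds in each of the three coordinate systems. It
covers geometric programs, semidefinite programs, and their combinations with
arbitrary convex constraints of fixed dimension. The examples come from a random
polynomial of degree five with $O(n)$ terms, which is strongly convex on the unit
box and obeys the same lower bound at a small constant accuracy. Cubics that are
convex on a box have exact formulations of linear size; degree four remains open.
\end{abstract}

\section{Introduction}

A signomial is a function on the positive orthant of the form
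\[
 f(x)=\sum_{a\in A}c_a\,x_1^{a_1}\cdots x_n^{a_n},
\]
with $A\subset\R^n$ finite and real coefficients $c_a$. Convex optimization
applies to $f$ if one of the functions
\begin{equation}\label{eq:three}
 x\mapsto f(x),\qquad y\mapsto f(e^y),\qquad y\mapsto\log f(e^y)
\end{equation}
is convex, the last of which presupposes $f>0$. Following \cite{ZSV}, we then call
$f$ \emph{convex}, \emph{log-coordinate convex}, or \emph{log-log convex}.
Zheng, Sakos and Varvitsiotis \cite{ZSV} proved that deciding any of these
properties is strongly NP-hard, on a box or globally.

Disciplined convex and geometric programming \cite{GBY,ADB} avoid the decision
problem. The modeler assembles a function from known atoms, possibly with
auxiliary variables, and the software converts the expression to a conic program.
NP-hardness limits our ability to find and check such an expression. It does not
say that a short one fails to exist. In fact, the reductions for boxes in
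\cite{ZSV} start from cubics, and every cubic that is convex on a box has a small
semidefinite formulation (Proposition~\ref{prop:cubic}). We therefore ask:
\emph{if a signomial is known to be convex, and unlimited time is available to
rewrite it, does it have a small conic formulation, at least approximately?}

\paragraph{Contributions.}
The answer is no, with no complexity assumption. For each constant $\kappa>1$ we
obtain signomials with polynomially many terms and bounded integer exponents for
which all three functions in \eqref{eq:three} are globally convex. Every
approximation within a factor $\kappa$ on $[\frac12,2]^n$ needs formulations of
size $\exp(\Omega(n^{1/3}))$, whichever of the three is modeled
(Theorem~\ref{thm:main}). For some $\kappa>1$, $O(n)$ terms suffice. A
formulation may use arbitrary real data, any number of auxiliary variables,
semidefinite constraints, and arbitrary convex atoms of fixed dimension. The
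examples are produced by the probabilistic method.

The same bound holds, at a small constant additive error, for a quintic that is
convex on the unit box (Theorem~\ref{thm:quintic}) and for globally convex
polynomials of a fixed degree (Theorem~\ref{thm:poly}). The quintic has $O(n)$
terms and condition number at most three. Projected gradient descent thus
minimizes any linear perturbation of it over the box at a dimension-free linear
rate, with $O(n)$ operations per step.

Our main new ingredient is a \emph{pseudo-coupling} of two probability measures
on $\{-1,1\}^n$. It forces every function with a small formulation to satisfy a
Jensen-type inequality between the measures, and the convex quintic violates that
inequality. Section~\ref{sec:framework} introduces these objects.
Section~\ref{sec:box} proves the inequality and the bound on the box.
Section~\ref{sec:global} passes to globally convex polynomials and signomials.

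\paragraph{Related work.}
We know of no earlier superpolynomial lower bound on semidefinite formulations
of convex signomials or of convex polynomials of fixed degree. Hardness of
recognition for polynomials is due to \cite{AOPT,AH}. On the positive side,
convex quadratic constraints have small polyhedral approximations \cite{BN}, and
sos-convex polynomials of fixed degree have semidefinite formulations of
polynomial size \cite{HN,Las}. The lower bounds of \cite{BFPS,Faw,SP} concern
approximation of spectrahedra by linear programs or small semidefinite blocks;
those sets have small semidefinite formulations by definition.

Lee, Raghavendra and Steurer \cite{LRS} proved lower bounds against general
semidefinite programs by approximating positive semidefinite factors by squares
of low degree, and we follow that strategy. Exponential bounds for approximating
combinatorial problems have recently been obtained in \cite{KL,BI}; see \cite{BI}
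also for the perfect matching polytope. Our Lemma~\ref{lem:smooth} is a tool of
this kind. We prove it in full and claim no priority for it. The difficulty
particular to our setting is that the hard object must itself be a smooth convex
function with a short formula.

The positivity of our functionals rests on the construction of Grigoriev and
Schoenebeck \cite{Gri,Sch}, and we use closures as in \cite{BGMT,KMOW}. The
passage to signomials adapts two devices of \cite{ZSV}: the substitution
$(e^{ht}-1)/h$, and a coupled exponential term that enforces convexity outside a
box.

\section{Conic Formulations and Comparison Framework}\label{sec:framework}

\subsection{Formulations: definition and examples}

Fix an integer $k\ge3$ throughout.

\begin{definition}
A \emph{formulation of size $r$} is a system in variables
$z=(x,\tau,w)\in\R^n\times\R\times\R^N$, with $N$ arbitrary, that consists of
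any number of affine equations, one linear matrix inequality of order
$r_0\le r$, and $r-r_0$ constraints $L_j(z)\in C_j$. Here $L_j$ is affine and the
\emph{atom} $C_j\subseteq\R^k$ is any convex set. The system \emph{represents} a
function $\varphi$ on $X\subseteq\R^n$ if
\[
 \varphi(x)=\inf\{\tau:(x,\tau,w)\text{ is feasible for some }w\}
 \qquad(x\in X).
\]
\end{definition}

Several matrix inequalities can be merged into one. Second-order cones are
special matrix inequalities, while exponential and power cones are atoms. A
posynomial constraint $\sum_j e^{\ell_j(y)}\le1$ becomes
$e^{\ell_j(y)}\le w_j$, $\sum_jw_j\le1$. Hence a geometric program with $T$ terms
is a formulation of size $O(T)$ in log-log coordinates. Affine substitutions in
$x$ and increasing affine changes of $\tau$ do not increase the size.

\paragraph{Notation.}
Let $\Omega=\{-1,1\}^n$ and $\chi_I(x)=\prod_{i\in I}x_i$. Unless indicated
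otherwise, $\E$ refers to the uniform measure. The degree of a function
$\Psi=\sum_I\widehat\Psi(I)\chi_I$ on $\Omega$ is the largest $|I|$ in its
expansion, and $T_\rho\Psi=\sum_I\rho^{|I|}\widehat\Psi(I)\chi_I$. For
$0\le\rho\le1$ this is an averaging operator. For matrix-valued $\Psi$ we put
$\|\Psi\|_s=(\E\|\Psi(u)\|_F^s)^{1/s}$. An unmarked norm is Euclidean for vectors
and spectral for matrices.

\subsection{A convex quintic and its Gibbs measure}

Let $M\ge2^{15}$ be a sufficiently large fixed power of two, and set
\[
 \Delta=M^{24},\quad \Lambda=M^{13},\quad \beta=\frac1{100M^{12}},\quad
 \eta=\frac1{M^2},\quad \rho=1-2\eta,\quad \gamma=\frac1{500M}.
\]
These are absolute constants. For a family $\alpha$ of edges of a hypergraph, a
vertex is \emph{private} if it lies in exactly one edge of $\alpha$. We write
$\partial\alpha$ for the set of vertices lying in an odd number of its edges.
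Given signs $J_S$ on the edges, put $J_\alpha=\prod_{S\in\alpha}J_S$.

\begin{lemma}[Random instance]\label{lem:instance}
There is $\delta>0$ such that for all large $n$, with $D=\lfloor\delta n\rfloor$,
there are a $5$-uniform hypergraph $\cE$ on $[n]$ and signs $J_S\in\{-1,1\}$ with
the following properties. The hypergraph has between $\Delta n/2$ and $\Delta n$
edges and maximum degree at most $100\Delta$, and
\begin{enumerate}[label=\textup{(\alph*)}]
\item every $\alpha\subseteq\cE$ with $|\alpha|\le D$ has at least
 $\frac52|\alpha|$ private vertices;
\item $p=\sum_{S\in\cE}J_S\chi_S$ satisfies $\|\nabla^2p(x)\|\le\Lambda$ on
 $[-4,4]^n$;
\item $\displaystyle\sum_{|I|\le D}\Bigl(\,\sum_{|\alpha|>D,\ \partial\alpha=I}
 \beta^{|\alpha|}J_\alpha\Bigr)^2\le4^{-D}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:instance}. Fix such an instance and define
\begin{equation}\label{eq:F}
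 F(x)=\frac1n\Bigl(\|x\|^2+\frac{p(x)}\Lambda\Bigr).
\end{equation}
On $[-4,4]^n$, property (b) and $F(0)=0$, $\nabla F(0)=0$ give
\begin{equation}\label{eq:Fbounds}
 \frac1nI\preceq\nabla^2F\preceq\frac3nI,\qquad
 \|\nabla F\|\le\frac{12}{\sqrt n},\qquad 0\le F(x)\le\frac{3\|x\|^2}{2n}.
\end{equation}
Let $\nu$ be the probability measure on $\Omega$ with density proportional to
\[
 G(v)=\prod_{S\in\cE}G_S(v),\qquad G_S(v)=1+\beta J_S\chi_S(v).
\]

\subsection{Pseudo-coupling and smoothing}

Suppose that $v\sim\nu$ and a uniform $u$ could be coupled so that
$\E[u\mid v]=\rho v$. Jensen's inequality would then give
$\E_\nu\varphi(\rho v)\le\E\varphi(u)$ for every convex $\varphi$. The next lemma
provides a substitute for the conditional expectation that is valid up to degree
linear in $n$.

\begin{lemma}[Pseudo-coupling]\label{lem:coupling}
There is $\delta'>0$ such that for all large $n$, with
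$d=\lfloor\delta'n\rfloor$, there are linear functionals $\pE_v$, $v\in\Omega$,
on the real functions of $u\in\Omega$ satisfying
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\pE_v1=1$ and $\pE_vu_i=\rho v_i$ for all $i$;
\item $\pE_v\psi^2\ge0$ whenever $\deg\psi\le d$;
\item $|\E_\nu\pE_v\psi-\E\psi|\le\frac1n\E|\psi|$ whenever $\deg\psi\le2d$.
\end{enumerate}
Moreover, $\E_\nu p(v)=\beta|\cE|+o(1)$.
\end{lemma}

The idea is as follows. For $\rho$-correlated uniform signs $u_i,v_i$, one can
write $v_i=a_i+b_i$, where $a_i$ is centered given $v_i$ and $b_i$ is centered
given $u_i$. Each term of $\chi_S(v)=\prod_{i\in S}(a_i+b_i)$ has at least three
factors of one type. We delete from $G_S$ the terms with a majority of $a$'s.
Given $v$, this change amounts to imposing parity constraints of width at least
three, which low-degree squares cannot refute. Given $u$, the remaining
nonconstant terms average to zero. This majority argument is the reason for the
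degree five. Appendix~\ref{app:coupling} gives the proof.

Since $\beta|\cE|/(\Lambda n)\ge1/(200M)$, $\rho^4\ge1-8\eta$ and
$\rho^{10}\ge\frac12$, the last assertion of the lemma yields, for large $n$,
\begin{equation}\label{eq:gap}
 \E F(u)=1,\qquad
 \E_\nu F(\rho^2v)=\rho^4+\rho^{10}\,\frac{\E_\nu p}{\Lambda n}\ge1+\gamma .
\end{equation}

The auxiliary variables of a formulation may depend on $u$ in an arbitrary way,
so (ii) does not apply to them directly. A little noise repairs this.

\begin{lemma}[Smoothing]\label{lem:smooth}
There is a constant $C_\rho$ with the following property. Let $q\ge1$ be an
integer, and let $B$ map $\Omega$ to positive semidefinite matrices of order at
most $e^q$ and trace at most one. Then some matrix-valued function $\Theta$ of
degree at most $C_\rho q^3$ satisfies
\[
 \|T_\rho B-\Theta^\top\Theta\|_2\le e^{-q}.
\]
\end{lemma}

Here $\Theta$ may have any finite number of rows. The proof is in
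Appendix~\ref{app:smooth}.

\section{Lower Bounds on a Box}\label{sec:box}

We first prove the inequality that all small formulations obey.

\begin{theorem}\label{thm:compare}
There is $c=c(k)>0$ such that the following holds for all large $n$. If
$\varphi:[-1,1]^n\to[0,1]$ is represented by a formulation of size
$r\le\exp(cn^{1/3})$, then
\[
 \E_\nu\varphi(\rho^2v)\le\E\varphi(u)+\frac{23}{\eta n}.
\]
\end{theorem}

\begin{proof}
We may assume $r\ge1$. For each $u\in\Omega$ choose a feasible point
$z(u)=(u,\tau(u),w(u))$ with $\tau(u)\le\varphi(u)+1/n$. Let $P$ be their convex
hull. Every point of $P$ is feasible and has $0\le\tau\le2$. The affine equations
of the formulation hold on $\aff P$.

\emph{Replacing the atoms.}
Put $\varepsilon=1/(rn)$ and $P_j=L_j(P)\subseteq C_j$. By John's theorem, there
are $c_j\in P$ and a Euclidean structure on $\aff P_j$ with origin $L_j(c_j)$ in
which $P_j$ lies between the balls of radii $1$ and $k$. Take an
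$\varepsilon/(3k)$-net of the unit sphere with at most $(1+6k/\varepsilon)^k$
points. Let $Q_j$ be the intersection of the supporting halfspaces of $P_j$ with
these normals. Points of $Q_j$ have norm at most $2k$, so the support functions of
$Q_j$ and $P_j$ differ by at most $\varepsilon$ on the unit sphere. Thus
$Q_j\subseteq(1+\varepsilon)P_j$ about that origin. If $P_j$ is a point, no
halfspace is needed.

Append these inequalities, and the inequality $1\ge0$, as diagonal entries to the
matrix inequality. We obtain an affine matrix function $\cA$ of order
$r'\le1+r(1+6krn)^k$ that is positive semidefinite on $P$. Moreover,
\begin{equation}\label{eq:repair}
 z\in\aff P,\ \ \cA(z)\succeq0\quad\Longrightarrow\quad
 \frac{z+\varepsilon\sum_jc_j}{1+\varepsilon(r-r_0)}\ \text{ is feasible}.
\end{equation}
Indeed, $L_j$ maps $(z+\varepsilon c_j)/(1+\varepsilon)$ into $P_j$, and it maps
every other $c_i$ into $P_j$ as well.

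\emph{Normalization.}
Restrict to the orthogonal complement of the common kernel of the matrices
$\cA(z(u))$. This does not affect semidefiniteness on $\aff P$. Let $z_0$ maximize
$\det\cA$ on $P$, and apply a congruence so that $\cA(z_0)=I$. First-order
optimality gives $\tr\cA(z(u))\le r'$ for all $u$.

\emph{Applying the pseudo-coupling.}
Use Lemma~\ref{lem:smooth} with $B(u)=\cA(z(u))/r'$ and
$q=\lceil\log(nr')\rceil$. If $c$ is small and $n$ is large, then
$2C_\rho q^3\le d$. Let $\tilde z$ be the part of $T_\rho z$ of degree at most $d$.
The function $R=\cA(\tilde z)/r'-\Theta^\top\Theta$ is the part of
$T_\rho B-\Theta^\top\Theta$ of degree at most $d$. Hence $\|R\|_2\le1/(nr')$.

Set $z_v=\pE_v\tilde z$ and $\theta_v=r'\|\pE_vR\|_F$. The constant Fourier
coefficient of $z$ lies in $P$, and the others are parallel to $\aff P$. So (i)
gives $z_v\in\aff P$ and $z_v=(\rho^2v,\tau_v,w_v)$ for some $\tau_v,w_v$. By (ii),
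$\pE_v[\Theta^\top\Theta]\succeq0$, and therefore
\[
 \cA(z_v)\succeq-\theta_vI .
\]
Properties (i) and (ii) also give $(\pE_v\psi)^2\le\pE_v\psi^2$ for
$\deg\psi\le d$. Apply this to the entries of $R$, and then apply (iii) to
$\|R\|_F^2$. Apply (iii) also to the $\tau$-coordinate of $\tilde z$, whose $L^2$
norm is at most $2$. The results are
\begin{equation}\label{eq:means}
 \E_\nu\theta_v^2\le\frac2{n^2},\qquad \E_\nu\tau_v\le\E\varphi(u)+\frac3n .
\end{equation}

\emph{Returning to the feasible set.}
Apply \eqref{eq:repair} to $(z_v+\theta_vz_0)/(1+\theta_v)$. We find
$z'=(x',\tau',w')\in P$ and $0\le\mu\le2\theta_v+1/n$ such that
$(z_v+\mu z')/(1+\mu)$ is feasible. Write $x=\rho^2v$. Since
$\rho^2\le1-2\eta$, the point $x+\eta(x-x')$ lies in $[-1,1]^n$, so it is the
$x$-part of some $z''\in P$. The point
\[
 \frac{z_v+\mu z'+(\mu/\eta)z''}{1+\mu+\mu/\eta}
\]
is feasible and has $x$-part exactly $x$. As $\varphi\ge0$, it follows that
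$\varphi(\rho^2v)\le\tau_v+4\mu/\eta$. By \eqref{eq:means} we have
$\E_\nu\mu\le5/n$, and averaging over $\nu$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:quintic}
For all large $n$, the quintic $F$ in \eqref{eq:F} has $O(n)$ terms, and on
$[-1,1]^n$ it satisfies $0\le F\le\frac32$ and
$I\preceq n\nabla^2F\preceq3I$. If $|\varphi-F|\le\gamma/3$ on this box, then
every formulation representing $\varphi$ there has size greater than
$\exp(cn^{1/3})$.
\end{theorem}

\begin{proof}
The bounds on $F$ are in \eqref{eq:Fbounds}. By \eqref{eq:gap},
$\E_\nu\varphi(\rho^2v)-\E\varphi(u)\ge\gamma/3$. For large $n$, the function
$(\varphi+1)/3$ therefore violates the conclusion of Theorem~\ref{thm:compare}.
\end{proof}

The degree cannot be lowered to three. The following observation is a variant of
the moment constructions in \cite{HN,Las}.

\begin{proposition}\label{prop:cubic}
A polynomial $g$ of degree at most three that is convex on $[-1,1]^n$ is
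represented there exactly by a semidefinite formulation of size $O(n)$.
\end{proposition}

\begin{proof}
The auxiliary variable is a linear functional $\ell$ on polynomials in $\xi$ of
degree at most three. Impose $\ell(1)=1$, $\ell(\xi)=x\in[-1,1]^n$,
$\tau\ge\ell(g)$, and the two inequalities of order $n+1$
\[
 \ell\bigl([\,\xi,\,-I\,]^\top\nabla^2g(\xi)\,[\,\xi,\,-I\,]\bigr)\succeq0,\qquad
 \ell\begin{pmatrix}1&\xi^\top\\ \xi&\xi\xi^\top\end{pmatrix}\succeq0 .
\]
Evaluation at $x$ is feasible with $\tau=g(x)$. Conversely, $\nabla^2g$ is affine,
so Taylor's formula with $\zeta=\xi-x$ reads
\[
 g(\xi)=g(x)+\nabla g(x)^\top\zeta+\tfrac13\zeta^\top\nabla^2g(x)\zeta
 +\tfrac16\zeta^\top\nabla^2g(\xi)\zeta .
\]
Applying a feasible $\ell$ gives $\ell(g)\ge g(x)$.
\end{proof}

\section{Lower Bounds under Global Convexity}\label{sec:global}

The quintic is not convex far from the origin. We add local terms that are
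negligible on the unit box and dominate wherever a coordinate is large. The
polynomial case shows the mechanism. Below, $x_S$ is the restriction of $x$ to
$S$.

\begin{theorem}\label{thm:poly}
There is a fixed integer $m$ such that for all large $n$ some polynomial of degree
$2m$ with $O(n)$ terms is convex on $\R^n$, takes values in $[0,2]$ on $[-1,1]^n$,
and has the following property. Every function within $\gamma/6$ of it on
$[-1,1]^n$ requires formulations of size greater than $\exp(cn^{1/3})$.
\end{theorem}

\begin{proof}
Take $F(x)+\frac1n\sum_{S\in\cE}7^{-m}(1+\|x_S\|^2)^m$. On the unit box the added
sum is at most $\Delta(6/7)^m\le\gamma/6$ for large $m$, so
Theorem~\ref{thm:quintic} applies.

To check convexity at $x$, let $x'$ be $x$ with each coordinate clipped to
$[-4,4]$. Then $\nabla^2F(x')\succeq0$. The matrix
$n(\nabla^2F(x)-\nabla^2F(x'))$ is a sum over the edges with $\|x_S\|_\infty>4$.
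The summand for $S$ is supported on $S\times S$ and has norm at most
$8\|x_S\|_\infty^3$. For such an edge, the Hessian of $7^{-m}(1+\|x_S\|^2)^m$ on
$\R^S$ is at least $2m\,7^{-m}17^{m-3}\|x_S\|_\infty^4I$, which dominates when $m$
is large. The remaining added terms are convex.
\end{proof}

We turn to signomials. Call the edges of $\cE$ and the singletons of $[n]$
\emph{cells}. Put $\lambda=\gamma/20$. For positive integers $H,L$, let $h=1/H$ and
\begin{equation}\label{eq:f}
 f(x)=1+\lambda F\bigl(H(x-\mathbf 1)\bigr)
 +\frac{4^{-L}}n\sum_{\text{cells }S}\ \sum_{i\in S}
 \bigl(x_i^{LH}+x_i^{-LH}\bigr)\Bigl(1+\sum_{j\in S}x_j^{-H}\Bigr).
\end{equation}
The last sum is a local version of the auxiliary function of \cite{ZSV}. We
couple only with negative powers of $x_j$, so that it is also convex in $x$.

\begin{lemma}[Convexity in all three senses]\label{lem:signomial}
There are $H\ge20$ and $L$, independent of $n$, such that $f$ is positive and all
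three functions in \eqref{eq:three} are globally convex. In addition, the
functions $f_1(\xi)=f(\mathbf 1+h\xi)$ and $f_2(\xi)=f(e^{h\xi})$ satisfy
\begin{equation}\label{eq:close}
 f_j\ge1,\qquad |f_j-1-\lambda F|\le\lambda\gamma/10\qquad\text{on }[-1,1]^n .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:signomial}.

\begin{theorem}\label{thm:main}
For every $\kappa>1$ there is $C$ such that for all large $n$ there is a positive
signomial $f_*$ in $n$ variables with the following properties.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item It has at most $n^C$ terms, integer exponents of absolute value at most $C$,
 and rational coefficients with numerators and denominators bounded by $n^C$.
\item It is globally convex, log-coordinate convex, and log-log convex.
\item Suppose that $f_*\le\tilde f\le\kappa f_*$ on $[\frac12,2]^n$. Then every
 formulation representing $\tilde f(x)$, $\tilde f(e^y)$ or $\log\tilde f(e^y)$ on
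 the corresponding box has size greater than $\exp(cn^{1/3})$.
\end{enumerate}
There is an absolute constant $\kappa_0>1$ such that $O(n)$ terms suffice when
$\kappa\le\kappa_0$.
\end{theorem}

\begin{proof}
Let $\kappa_0=1+\lambda\gamma/2$, let $K$ be the least positive integer with
$\kappa_0^K\ge\kappa$, and put $f_*=f^K$. The signomial \eqref{eq:f} has $O(n)$
terms, bounded exponents, and bounded coefficients with a common denominator of
size $O(n)$. This gives (1) and the last assertion. Lemma~\ref{lem:signomial}
gives (2), since all three properties pass to positive integer powers of a
positive function.

For (3), an affine substitution turns the given formulation into one for a
function $\varphi$ on $[-1,1]^n$ that is bounded independently of $n$. By
Theorem~\ref{thm:compare}, applied after rescaling, it suffices to bound
$\E_\nu\varphi(\rho^2v)-\E\varphi(u)$ below by a positive constant.

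In the first two cases, $f_j^K\le\varphi\le\kappa_0^Kf_j^K$ with $j=1$ or $2$. For
uniform $u$, the variable $F(u)$ is bounded and has mean $1$ and variance
$O(1/n)$. So \eqref{eq:close} gives
\[
 \E\varphi(u)\le\kappa_0^K(1+\lambda+0.1\lambda\gamma)^K+o(1).
\]
Jensen's inequality, \eqref{eq:gap} and \eqref{eq:close} give
\[
 \E_\nu\varphi(\rho^2v)\ge(1+\lambda+0.9\lambda\gamma)^K .
\]
The required gap follows from
$\kappa_0(1+\lambda+0.1\lambda\gamma)<1+\lambda+0.9\lambda\gamma$.

In the third case, $K\log f_2\le\varphi\le K\log f_2+K\lambda\gamma/2$. Since
$0\le f_2-1\le2\lambda$, we have
$0\le f_2-1-\log f_2\le2\lambda^2=0.1\lambda\gamma$. Hence
$\E\varphi(u)\le K(\lambda+0.6\lambda\gamma)$, whereas
$\E_\nu\varphi(\rho^2v)\ge K(\lambda+0.8\lambda\gamma)$.
\end{proof}

\section{Conclusion}

Knowing that a signomial is convex in all three senses does not guarantee a
compact geometric, semidefinite or mixed conic model, even up to a constant
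factor. Three questions remain. First, we do not know what happens for convex
quartics. Second, our examples are random and our constants are poor, and an
explicit family would be of interest. Third, tangent planes on a grid approximate
$F$ to any constant accuracy with size $2^{O(n)}$, which leaves a gap in the
exponent. The pseudo-coupling is valid up to linear degree, so the exponent $1/3$
comes only from the degree bound in Lemma~\ref{lem:smooth}.

\appendix
\section{Proofs for Section~\ref{sec:framework}}

\subsection{Proof of Lemma~\ref{lem:instance}}\label{app:instance}

In this subsection, implicit constants do not depend on $M$. We use the following
result of Bilu and Linial \cite[Lemma~3.3]{BL}. Let $W$ be a real symmetric matrix
with zero diagonal whose rows have $\ell_1$ norm at most $\Delta_0$, and let
$0<\theta\le\Delta_0$. If
$|\mathbf 1_U^\top W\mathbf 1_V|\le\theta\sqrt{|U||V|}$ for all disjoint $U,V$,
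then $\|W\|=O(\theta(1+\log(\Delta_0/\theta)))$.

Draw $\Delta n$ independent uniform $5$-subsets of $[n]$. Delete every edge that
contains a vertex of degree greater than $100\Delta$, and give the remaining edges
independent uniform signs. By Markov's inequality, each edge is deleted with
probability at most $5\cdot\frac1{20}$. So at least half survive with probability
at least $\frac12$. We show that each of (a), (b), (c) fails with probability
$o(1)$.

\paragraph{Property (a).}
Expose the $5s$ vertices of $s$ given edges one at a time. Call a draw a repeat if
that vertex has already appeared. There are at least $5s-2t$ private vertices when
there are $t$ repeats. Each draw is a repeat with conditional probability at most
$6s/n$. Thus, for $6s\le n$,
\begin{equation}\label{eq:repeats}
 \Pr[\text{at least $t$ repeats}]\le32^s(6s/n)^t .
\end{equation}
There are at most $(e\Delta n/s)^s$ families of size $s$. Taking $t=5s/4$ bounds
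the failure probability by $\sum_{1\le s\le D}(O(\Delta)(s/n)^{1/4})^s$. This is
$o(1)$ for small $\delta$. Note that (a) implies that the edges are distinct.

\paragraph{Property (c).}
Averaged over the signs, the left side of (c) equals $\sum\beta^{2|\alpha|}$ over
the families with $|\alpha|>D\ge|\partial\alpha|$. Deleting edges only decreases
this sum. Such a family of size $s$ has fewer than $s$ private vertices, hence at
least $s$ repeats. By \eqref{eq:repeats} this has probability at most
$(192s/n)^s$, a bound that also holds trivially for $6s>n$. The expectation is
therefore at most
\[
 \sum_{s>D}(192e\Delta\beta^2)^s=\sum_{s>D}(192e\cdot10^{-4})^s\le16^{-D}.
\]
Markov's inequality gives (c).

\paragraph{Property (b).}
Let $U,V$ be disjoint, with sizes $1\le a\le b$. Before deletion, the number
$N(U,V)$ of edges meeting both is binomial with mean at most $\mu=21\Delta ab/n$.
Put $t=8\mu+20b\log\Delta$. Chernoff's bound gives
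$\Pr[N(U,V)\ge t]\le(e\mu/t)^t$, and we claim that this is at most
$(b/(en))^{3b}$.

If $b\ge n/\Delta^3$, the claim follows from $(e\mu/t)^t\le e^{-t}$ and
$\log(en/b)\le4\log\Delta$. Otherwise it follows from $t\ge6b$ and
\[
 e\mu/t\le\Delta b/n\le(b/n)^{2/3}\le(b/(en))^{1/2}.
\]
There are at most $(en/b)^{2b}$ pairs for each $b$. So with probability $1-o(1)$,
all pairs satisfy $N(U,V)\le t$, and this persists after deletion.

From now on $N=N(U,V)$ counts surviving edges. For $x\in\Omega$, the quantity
$Z=\mathbf 1_U^\top\nabla^2p(x)\mathbf 1_V$ is a sum of at most $N$ independent
signs with coefficients bounded by $6$. There are at most $6^n$ triples $(x,U,V)$,
and $6<e^2$. By Hoeffding's inequality, with probability $1-o(1)$ all of them
satisfy
\[
 |Z|\le\min\{6N,\ 12\sqrt{nN}\}.
\]
If $b\ge\Delta a$, the degree bound gives $N\le100\Delta a\le100\sqrt{\Delta ab}$.
Otherwise $b\le\sqrt{\Delta ab}$, and either $N\le16\mu$ or $N\le40b\log\Delta$.
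In every case $|Z|=O(\sqrt{\Delta ab}\log\Delta)$.

The matrix $\nabla^2p(x)$ has zero diagonal and rows of $\ell_1$ norm at most
$400\Delta$. The Bilu--Linial lemma now gives
$\|\nabla^2p(x)\|=O(\sqrt\Delta\log^2\Delta)$ on $\Omega$. The Hessian is
multi-affine in $x$, so the bound extends to $[-1,1]^n$. It is homogeneous of
degree three, so passing to $[-4,4]^n$ costs a factor $64$. The resulting bound
$O(M^{12}\log^2M)$ is at most $\Lambda$ for large $M$.\qed

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

Choose $\delta'$ so small that, for large $n$, we have $88d\le D$ and at most
$2^{D/2}$ subsets of $[n]$ have size at most $2d$.

\paragraph{Local factors.}
Write $\eta=2^{-\ell}$. Let $v\in\Omega$ and
$\omega_1,\dots,\omega_n\in\mathbb F_2^\ell$ be independent and uniform. Put
$u_i=-v_i$ if $\omega_i=0$, and $u_i=v_i$ otherwise. Then $u$ is uniform,
$\E[u_i\mid v]=\rho v_i$ and $\E[v_i\mid u]=\rho u_i$. Define
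\[
 a_i=\frac{\rho(u_i-\rho v_i)}{1-\rho^2},\qquad
 b_i=\frac{v_i-\rho u_i}{1-\rho^2},
\]
so that $a_i+b_i=v_i$, $\E[a_i\mid v]=0$ and $\E[b_i\mid u]=0$. Expand
$\chi_S(v)=\prod_{i\in S}(a_i+b_i)=A_S+B_S$. Here $A_S$ collects the $16$ terms with
at least three factors $a_i$, and $B_S$ the $16$ terms with at least three factors
$b_i$. Set
\begin{equation}\label{eq:pi}
 \pi_S=\frac{1+\beta J_SB_S}{G_S(v)}=1-\frac{\beta J_SA_S}{G_S(v)} .
\end{equation}

Fix $v$. The \emph{support} of a character of $(\mathbb F_2^\ell)^n$ is the set of
$i$ such that it depends on $\omega_i$. We have
\[
 u_i-\rho v_i=-2\eta v_i\sum_{s\in\mathbb F_2^\ell\setminus\{0\}}(-1)^{s\cdot\omega_i},
 \qquad 1-\rho^2=4\eta(1-\eta).
\]
So $a_i$ has no constant term and has Fourier $\ell_1$ norm at most $1/(2\eta)$,
while that of $b_i=v_i-a_i$ is at most $1/\eta$. Consequently every character in
$\pi_S-1$ is supported on at least three vertices of $S$. The absolute values of
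the coefficients sum to at most $32\beta\eta^{-5}\le1$. Therefore:
\begin{itemize}
\item[($*$)] $\pi_S$ is a convex combination of $1$ and functions $1\pm\xi$, where
 $\xi$ is a character whose support lies in $S$ and has size at least three.
\end{itemize}
In particular $\pi_S\ge0$. For a function $\psi$ of $\omega$, and so for a function
of $u$, define
\begin{equation}\label{eq:pE}
 \pE_v\psi=\sum_{\alpha\subseteq\cE,\ |\alpha|\le D}
 \E_\omega\Bigl[\psi\prod_{S\in\alpha}(\pi_S-1)\Bigr].
\end{equation}

\paragraph{Closures.}
A family $\alpha$ with $|\alpha|\le D$ is \emph{$I$-closed} if each of its edges
has at most two private vertices outside $I$. Property (a) then gives
$\frac52|\alpha|\le2|\alpha|+|I|$, that is, $|\alpha|\le2|I|$. If $|I|\le D/4$, the
union of two $I$-closed families has size at most $D$ and is again $I$-closed.
Hence there is a largest one, $\cl(I)$. It is monotone in $I$, and
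$|\cl(I)|\le2|I|$.

Suppose that $\psi$ depends only on $\omega_I$ and that $\alpha$ is not $I$-closed.
Some $S\in\alpha$ has three private vertices outside $I$. Each character in
$\pi_S-1$ depends on one of them, so the term for $\alpha$ in \eqref{eq:pE}
vanishes. Thus, when $|I|\le D/4$,
\begin{equation}\label{eq:local}
 \pE_v\psi=\E_\omega\Bigl[\psi\prod_{S\in\cC}\pi_S\Bigr]
 \qquad\text{whenever }\cl(I)\subseteq\cC,\ |\cC|\le D .
\end{equation}

\paragraph{Property (i).}
Since $\cl(\emptyset)=\emptyset$, we have $\pE_v1=1$. Hence the product in
\eqref{eq:local} is a probability density. Next, $\cl(\{i\})$ has at most two
edges. A single edge is not $\{i\}$-closed. In a family of two edges, each has at
least three private vertices by (a), and $i$ is private to at most one of them. So
$\cl(\{i\})=\emptyset$ and $\pE_vu_i=\rho v_i$.

\paragraph{Property (ii).}
The expression \eqref{eq:pE} is affine in each $\pi_S$. By ($*$) we may assume that
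each $\pi_S-1$ is either zero or a signed character $\sigma_S\xi_S$. Say that a
family $\alpha$ of at most $D$ edges of the second kind \emph{derives} the character
$\prod_{S\in\alpha}\xi_S$. Then $\pE_v\xi$ is the sum of
$\prod_{S\in\alpha}\sigma_S$ over the families that derive $\xi$.

A family deriving a character with support $I$ is $I$-closed. If $|I|\le2d$, it
has at most $4d$ edges. It is also unique: the symmetric difference of two such
families has at most $8d\le D$ edges and derives $1$, so it is empty.

For characters with supports of size at most $d$, write $\xi\sim\xi'$ if $\xi\xi'$
is derivable. If $\alpha$ derives $\xi\xi'$ and $\alpha'$ derives $\xi'\xi''$, then
$\alpha\triangle\alpha'$ derives $\xi\xi''$. So $\sim$ is an equivalence relation,
and $\pE_v[\xi\xi'']=\pE_v[\xi\xi']\,\pE_v[\xi'\xi'']$ within a class. The matrix
$(\pE_v[\xi\xi'])$ is therefore block diagonal with positive semidefinite blocks
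of rank one. A function of $u$ of degree at most $d$ is a linear combination of
these characters, which proves (ii).

\paragraph{Averaging over $\nu$.}
Let $\phi(v)$ depend only on $v_{I'}$, where $|I'|\le D/4$, and let $|\phi|\le1$.
We claim that
\begin{equation}\label{eq:gibbs}
 \Bigl|\E[\phi\,G]-\E\Bigl[\phi\prod_{S\in\cl(I')}G_S\Bigr]\Bigr|\le2^{-D}.
\end{equation}
Expand $G=\sum_\alpha\beta^{|\alpha|}J_\alpha\chi_{\partial\alpha}$. By (c) and
Cauchy--Schwarz, the families with $|\alpha|>D$ contribute at most $2^{-D}$ in
absolute value. A smaller family contributes only if $\partial\alpha\subseteq I'$.
In that case it is $I'$-closed, so it lies in $\cl(I')$. This proves
\eqref{eq:gibbs}.

Taking $\phi=1$ gives $|\E G-1|\le2^{-D}$. Now take $\phi=\chi_S$. The only
$\alpha\subseteq\cl(S)$ with $\partial\alpha=S$ is $\{S\}$, because
$\alpha\triangle\{S\}$ has no private vertex. Hence
$\E_\nu[J_S\chi_S]=\beta+O(2^{-D})$, and $\E_\nu p=\beta|\cE|+o(1)$.

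\paragraph{Property (iii).}
Let $1\le|I|\le2d$ and $\phi(v)=\pE_v\chi_I(u)$. Let $I'$ consist of $I$ and the
vertices of $\cl(I)$, so that $|I'|\le11|I|\le D/4$. By \eqref{eq:local},
$|\phi|\le1$ and $\phi$ depends only on $v_{I'}$. Use \eqref{eq:local} again with
$\cC=\cl(I')$. By \eqref{eq:pi}, the denominators cancel:
\[
 \E\Bigl[\phi\prod_{S\in\cC}G_S\Bigr]
 =\E\Bigl[\chi_I(u)\prod_{S\in\cC}(1+\beta J_SB_S)\Bigr].
\]
Expand the product and condition on $u$; the $v_i$ remain independent. By (a),
each nonempty subfamily of $\cC$ has an edge $S$ with at least three private
vertices. Every term of $B_S$ contains a factor $b_i$ at one of them, so the
subfamily contributes zero. The empty subfamily contributes $\E\chi_I=0$.

Now \eqref{eq:gibbs} and $\E G\ge\frac12$ give $|\E_\nu\pE_v\chi_I|\le2^{1-D}$.
Every Fourier coefficient of $\psi$ is at most $\E|\psi|$ in absolute value. The
left side of (iii) is thus at most $2^{1-D/2}\E|\psi|\le\frac1n\E|\psi|$.\qed

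\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Write $P_t=T_{e^{-t}}$. Let $\partial_i\Psi$ be half the difference of the values
of $\Psi$ at $u_i=1$ and $u_i=-1$, and let $\partial_R=\prod_{i\in R}\partial_i$.
We first record two facts.

\paragraph{Noise preserves squares.}
For $0\le\sigma\le1$ put $K_R^\sigma=(1-\sigma^2)^{|R|/2}T_\sigma\partial_R$. Then
\begin{equation}\label{eq:kraus}
 T_\sigma(\Psi^\top\Psi)=\sum_{R\subseteq[n]}(K_R^\sigma\Psi)^\top(K_R^\sigma\Psi).
\end{equation}
For $n=1$ and $\Psi=a+ub$, both sides equal
$a^\top a+b^\top b+\sigma u(a^\top b+b^\top a)$. The general case follows one
coordinate at a time. (The $K_R^\sigma$ are the Kraus operators of the
amplitude-damping channel.) A sum of matrix squares is a single square, by
stacking the factors. So noise maps the square of a function of a given degree to
the square of a function of at most that degree.

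\paragraph{Approximation in $L^4$.}
Let $t>0$ and $w_0=1/\cosh t$. For every real matrix-valued $\Gamma_0$ and integer
$N\ge0$, some real $\Gamma'$ of degree at most $N$ satisfies
\begin{equation}\label{eq:L4}
 \|P_t\Gamma_0-\Gamma'\|_4\le\frac{w_0^{N+1}}{1-w_0}\|\Gamma_0\|_4 .
\end{equation}
We use a special case of complex hypercontractivity \cite{Wei} and a conformal map,
as in \cite{EI}. Let $z=X+\mathrm iY$ satisfy $2|Y|<1-|z|^2$. For complex matrices
$a,b$ and $\zeta=\tr(a^*b)$,
\[
 \E_{u=\pm1}\|a+zub\|_F^4
 =(\|a\|_F^2+|z|^2\|b\|_F^2)^2+4(\operatorname{Re}z\zeta)^2 .
\]
Compared with $z=1$, the first term is smaller by at least
$2(1-|z|^2)\|a\|_F^2\|b\|_F^2$. By Cauchy--Schwarz, the second is larger by at most
$4Y^2|\zeta|^2/(1-X^2)\le(1-|z|^2)\|a\|_F^2\|b\|_F^2$. Applying this in each
coordinate shows that $T_z$ is a contraction on $L^4$.

For $|w|<1$ let $z(w)=w/(1+\sqrt{1-w^2})$. Then
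$\frac{1+z}{1-z}=\bigl(\frac{1+w}{1-w}\bigr)^{1/2}$ has argument in
$(-\frac\pi4,\frac\pi4)$, which is the condition $2|Y|<1-|z|^2$. Expand
$T_{z(w)}\Gamma_0=\sum_jw^j\Gamma^{(j)}$. Each $\Gamma^{(j)}$ is real, and has degree
at most $j$ because $z(0)=0$. Cauchy's estimate gives
$\|\Gamma^{(j)}\|_4\le\|\Gamma_0\|_4$. Since $z(w_0)=e^{-t}$, truncating the series
at $w=w_0$ proves \eqref{eq:L4}.

\paragraph{One round.}
Fix $t=\log(1/\rho)/(18q)$. Let $Z$ be a positive semidefinite function of order
$r\le e^q$, with $\tr Z\le1$ pointwise and \emph{mass} $m=\E\tr Z\ge e^{-4q}$. We
show that for some $t'\le3t$,
\begin{equation}\label{eq:round}
 P_{t'}Z=\Gamma'^\top\Gamma'+Z'+\mathrm{Err},\qquad
 \deg\Gamma'\le C_\rho q^3,\qquad \|\mathrm{Err}\|_2\le3e^{-10q},
\end{equation}
where $Z'\succeq0$, $\tr Z'\le1$, and $Z'$ has mass at most $m/2$.

Put $Z_s=P_sZ$ and $\mathcal S(s)=-\E\tr(Z_s\log Z_s)$. The eigenvalues lie in
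$[0,1]$, so concavity gives $0\le\mathcal S(s)\le m\log(r/m)\le5qm$. For $s>0$ all
the matrices $Z_s(u)$ have the same kernel, and we take logarithms on its
orthogonal complement. Then
\[
 \mathcal S'(s)=\sum_i\E\tr(\partial_iZ_s\,\partial_i\log Z_s)
 \ge4\sum_i\|\partial_iZ_s^{1/2}\|_2^2 .
\]
The inequality follows from $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ and the
identity
\[
 \tr\bigl[(\phi(U)-\phi(V))(\psi(U)-\psi(V))\bigr]
 =\sum_{i,j}\langle x_i,y_j\rangle^2(\phi(a_i)-\phi(b_j))(\psi(a_i)-\psi(b_j)),
\]
where $(a_i,x_i)$ and $(b_j,y_j)$ are orthonormal eigensystems of $U$ and $V$. By
the mean value theorem there is $s\in(0,t)$ for which $\Psi=Z_s^{1/2}$ satisfies
\[
 \sum_I|I|\,\|\widehat\Psi(I)\|_F^2\le\frac{5qm}{4t}.
\]

Apply \eqref{eq:kraus} with $\sigma=e^{-2t}$. Let $\Gamma$ stack the $K_R^\sigma\Psi$
with $|R|\le10q$, and let $Z'$ be the sum of the remaining squares. Then
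$P_{s+2t}Z=\Gamma^\top\Gamma+Z'$, so $\tr Z'\le1$ and $\|\Gamma\|_F\le1$ pointwise.
By Parseval's identity and the formula for a binomial mean,
\[
 \sum_R|R|\,\|K_R^\sigma\Psi\|_2^2
 =(1-\sigma^2)\sum_I|I|\,\|\widehat\Psi(I)\|_F^2\le5qm .
\]
Hence $Z'$ has mass at most $m/2$.

Next, $K_R^\sigma=(1+\sigma)^{|R|/2}P_tK_R^{\sqrt\sigma}$. Also, \eqref{eq:kraus}
gives $\sum_R\|K_R^{\sqrt\sigma}\Psi\|_F^2=\tr P_tZ_s\le1$ pointwise. So
$\Gamma=P_t\Gamma_0$ with $\|\Gamma_0\|_4\le2^{5q}$. Since $1-w_0$ is at least a
constant multiple of $q^{-2}$, \eqref{eq:L4} provides $\Gamma'$ of degree at most
$C_\rho q^3$ with $\|\Gamma-\Gamma'\|_4\le e^{-10q}$. By H\"older's inequality,
$\|\Gamma^\top\Gamma-\Gamma'^\top\Gamma'\|_2\le3e^{-10q}$. This proves
\eqref{eq:round}.

\paragraph{Iteration.}
Start from $Z=B$, and apply \eqref{eq:round} to the successive remainders $Z'$ until
the mass falls below $e^{-4q}$. This takes at most $6q$ rounds, and total time at
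most $18qt=\log(1/\rho)$. Apply to each extracted square, each error, and the last
remainder the noise needed to reach time $\log(1/\rho)$. The pieces then sum to
$T_\rho B$.

By \eqref{eq:kraus}, the squares combine into $\Theta^\top\Theta$ with
$\deg\Theta\le C_\rho q^3$. The last remainder has trace at most one, so its squared
$L^2$ norm is at most its mass. Noise contracts $L^2$, so the total error is at most
$18qe^{-10q}+e^{-2q}\le e^{-q}$.\qed

\section{Proofs for Section~\ref{sec:global}}

\subsection{Proof of Lemma~\ref{lem:signomial}}\label{app:signomial}

We choose $h=1/H$ small and then $L\ge2$ large. Let $g(y)=f(e^{hy})$,
$\Phi(y)=(e^{hy}-\mathbf 1)/h$ and $F_h=F\circ\Phi$. Then
\[
 g=1+\lambda F_h+\frac{4^{-L}}n\sum_{\text{cells }S}U_S,\qquad
 U_S(y)=\sum_{i\in S}(e^{Ly_i}+e^{-Ly_i})\Bigl(1+\sum_{j\in S}e^{-y_j}\Bigr).
\]
For a smooth function $\psi$, define two quadratic forms, both linear in $\psi$:
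\[
 Q_\psi(y;s,z)=s^2\psi+2s\,\nabla\psi^\top z+z^\top\nabla^2\psi\,z,\qquad
 Q'_\psi(y;z)=z^\top\nabla^2\psi\,z-h\sum_i(\nabla\psi)_i\,z_i^2 .
\]
If $Q_{g-1/2}\ge0$ everywhere, then $g\ge\frac12$ and $Q_g\ge0$. The latter says
that $g\nabla^2g\succeq\nabla g\nabla g^\top$, so both $\log g$ and $g$ are convex.
With $x=e^{hy}$ and $E=\Diag(x)$, we also have
$Q'_g=h^2(Ez)^\top\nabla^2f(x)(Ez)$. It therefore suffices to prove
$Q_{g-1/2}\ge0$ and $Q'_g\ge0$.

\paragraph{Inside the box $[-3,3]^n$.}
For small $h$ we have $\Phi(y)\in[-4,4]^n$ and $0.9I\preceq E\preceq1.1I$. Moreover,
\[
 \nabla F_h=E\,\nabla F(\Phi),\qquad
 \nabla^2F_h=E\,\nabla^2F(\Phi)\,E+h\Diag(\nabla F_h).
\]
This gives $Q'_{F_h}\ge0$. The degrees in $\cE$ are bounded, so each entry of
$\nabla F_h$ is $O(1/n)$, uniformly in small $h$. By \eqref{eq:Fbounds}, a small
constant $h$ ensures that
\[
 F_h\ge0,\qquad \|\nabla F_h\|\le14/\sqrt n,\qquad \nabla^2F_h\succeq I/(2n).
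\]
Since $\lambda\le1/784$, we obtain
\[
 Q_{1/2+\lambda F_h}\ge\frac{s^2}2-\frac{28\lambda|s|\|z\|}{\sqrt n}
 +\frac{\lambda\|z\|^2}{2n}\ge0 .
\]
Fix such an $h$, with $h\le\gamma/240$.

\paragraph{The auxiliary terms.}
For $\psi=e^{a^\top y}$ we have $Q_\psi=\psi\,(s+a^\top z)^2$ and
$Q'_\psi=\psi\,((a^\top z)^2-h\sum_la_lz_l^2)$. Every exponent vector in $U_S$
satisfies $\sum_la_lz_l^2\le(a^\top z)^2$. This is clear for $a\le0$ and for $a=Le_i$.
For $a=Le_i-e_j$, including $i=j$, it follows from
\[
 Lz_i^2=\frac{(a^\top z+z_j)^2}L\le(a^\top z)^2+z_j^2 .
\]
Hence $Q_{U_S}\ge0$ and $Q'_{U_S}(y;z)\ge\frac12Q_{U_S}(y;0,z)$.

Let $R_S=\|y_S\|_\infty$. Choose $i\in S$ and a sign $\sigma$ with $\sigma y_i=R_S$,
and put $w=s+\sigma Lz_i$. Keeping only the terms that contain $e^{\sigma Ly_i}$
gives
\begin{equation}\label{eq:aux}
 Q_{U_S}\ge e^{(L-1)R_S}\Bigl(w^2+\sum_{j\in S}(w-z_j)^2\Bigr)
 \ge\frac{e^{(L-1)R_S}}{7L^2}\,(s^2+\|z_S\|^2).
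\end{equation}
For the last step, let $\Sigma$ denote the expression in large parentheses. Then
$z_j^2\le2\Sigma$ for each $j\in S$, and $s^2\le2w^2+2L^2z_i^2\le(2+4L^2)\Sigma$.

\paragraph{An arbitrary point.}
Write $nF_h=\sum_SV_S(y_S)$ as a sum over cells, according to \eqref{eq:F}. Each
$V_S$ is a linear combination of at most $32$ exponentials, with bounded
coefficients and with exponent vectors of $\ell_1$ norm at most $5h\le1$. So both
$|Q_{V_S}|$ and $|Q'_{V_S}|$ are at most $C_he^{R_S}(s^2+\|z_S\|^2)$, where $C_h$
does not depend on $n$ or $L$.

Let $y'$ be $y$ clipped to $[-3,3]^n$. Both forms of $\frac12+\lambda F_h$ are
nonnegative at $y'$. Passing from $y'$ to $y$ affects only the cells with $R_S>3$,
and each of them changes either form by at most
\[
 \frac{2\lambda C_h}n\,e^{R_S}(s^2+\|z_S\|^2),
\]
where $s=0$ for $Q'$. By \eqref{eq:aux}, the auxiliary term of the same cell
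compensates for this change provided that
$4^{-L}e^{3(L-2)}\ge28L^2\lambda C_h$. This holds for large $L$. The other auxiliary
terms contribute nonnegatively. Hence $Q_{g-1/2}\ge0$ and $Q'_g\ge0$ everywhere.

\paragraph{Closeness on the unit box.}
For $\xi\in[-1,1]^n$, both $\mathbf 1+h\xi$ and $e^{h\xi}$ have the form $e^{hy}$ with
$\|y\|_\infty\le1.1$. At such points $F_h\ge0$, so $f\ge1$. The last sum in
\eqref{eq:f} is there at most $60(\Delta+1)4^{-L}e^{1.1(L+1)}$. Since $e^{1.1}<4$,
this is at most $\lambda\gamma/20$ for large $L$, which proves \eqref{eq:close} for
$f_1$. For $f_2$ we also use $\|\Phi(\xi)-\xi\|_\infty\le h$ and
\eqref{eq:Fbounds}, which give $|F_h(\xi)-F(\xi)|\le12h\le\gamma/20$.\qed

\end{document}
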